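# Learning by permuting fixed weights: the optimal capacity loss of the Gaussian perceptron is 2 log log N patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

How much memory does a neuron lose when the distribution of its synaptic weights is prescribed? Zhong, Sorscher, Lee and Sompolinsky predicted that, in the thermodynamic limit, the loss is set by the Wasserstein distance from that distribution to the standard normal. We determine how small the loss can be when the constraint holds exactly: the $N$ weight values are fixed before the data are seen, and learning may only permute them. We work with independent Gaussian patterns at zero margin, and compare with an unconstrained perceptron on the same sequence of patterns. We prove that every fixed nonzero list of weights loses at least $(2-o(1))\log\log N$ patterns with high probability. We also prove that an explicit list of Gaussian quantile averages loses only $(2+o(1))\log\log N$. The optimal loss is thus unbounded, but far smaller than the $\sqrt N$ fluctuations of the capacity itself. The lower bound uses Hermite statistics that permutations cannot change. The upper bound is an existence proof that combines conic integral geometry, a multiscale optimal transport scheme and discrepancy rounding.

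## 1 Introduction

The synaptic weights of a cortical circuit follow a characteristic distribution, and one may ask what this structure costs in function. Zhong, Sorscher, Lee and Sompolinsky [1] studied this question for a perceptron whose weights have a prescribed distribution $q$ with unit second moment. At zero margin, their replica-symmetric theory gives a capacity of

$$\alpha_c=2\Big(1-\tfrac12W_2\big(q,\mathcal N(0,1)\big)^2\Big)^2 \tag{1}$$

patterns per synapse, where $W_2$ is the Wasserstein distance. Their algorithm, DisCo-SGD, enforces the constraint by moving the sorted weights toward the quantiles of $q$. If this step is carried out in full, the weight vector is a permutation of a fixed list of numbers. Training by permutation has also been studied experimentally [2] and in approximation theory [3].

The unconstrained perceptron is understood in great detail [4–7]. For discrete weights there are replica predictions [8, 9] and rigorous upper bounds [10], and the binary capacity has been determined in [11–13]. Variational formulas for the free energies of Ising and spherical perceptrons have recently been obtained [14]. These results for constrained weights, like Eqn. 1, describe the capacity up to $o(N)$ patterns. They do not say whether an exactly prescribed histogram can be free of cost.

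In this paper we find the optimal cost, with its leading constant, for Gaussian patterns at zero margin. It is $2\log\log N$ patterns. We know of no earlier diverging lower bound valid for all lists, and no earlier upper bound below the $\sqrt N$ width of Cover's transition.

Several ingredients come from earlier work. The $\log\log N$ rate for Gaussian samples, and its relation to Hermite polynomials, arose in tests of normality [15–17]. We use the conic integral geometry of [18–20] and Wendel's sign symmetry [5]. An independent random rotation was used to compare discrete and spherical perceptrons in [21]. Producing soft directions by releasing active constraints is an idea from the theory of jamming [22, 23]. Our last step uses a duality argument related to Kashin representations [24], followed by partial coloring [25], which was applied to perceptrons in [26].

Section 2 states the theorem, interprets it geometrically and derives the lower bound. Section 3 describes the construction that attains it. Complete proofs are in the Appendix.

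## 2 Capacity

### 2.1 Learning with a fixed list of weights

Let $\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$. Independent random labels can be absorbed into their signs. The weights that store the first $P$ patterns form the cone

$$K_P=\{w:\langle\xi^\mu,w\rangle\ge0\text{ for all }\mu\le P\}.$$

For a nonzero list $a\in\mathbb R^N$, define

$$P_c=\max\{P:K_P\ne\{0\}\},\qquad P_c(a)=\max\{P:K_P\text{ contains a permutation of }a\}.$$

By Cover's theorem [4], $P_c$ is distributed as the number of fair coin tosses needed to see $N$ heads. Its mean and variance are both $2N$.

Let $\Phi$ be the standard normal CDF. The *Gaussian quantile list* is

$$a_i^*=N\int_{(i-1)/N}^{i/N}\Phi^{-1}(u)\,du,\qquad 1\le i\le N.$$

We write $\Lambda=\log\log N$, with natural logarithms. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$.

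### 2.2 The optimal loss of capacity

**Theorem 1.** *For independent standard Gaussian patterns at zero margin and every fixed $\varepsilon>0$, as $N\to\infty$:*

*(a)* $\displaystyle\sup_{a\ne0}\ \mathbb P\big(P_c-P_c(a)\le(2-\varepsilon)\log\log N\big)\to0$.

*(b)* $\mathbb P\big(P_c-P_c(a^*)\ge(2+\varepsilon)\log\log N\big)\to0$.

In particular, $(P_c(a^*)-2N)/\sqrt{2N}$ is asymptotically standard normal. The permutations of one vector reproduce the whole scaling window of Cover's transition.

If Eqn. 1 were extrapolated to finite $N$, it would predict a loss of about $2NW_2^2$ patterns. For the histogram of $a^*$ this quantity is bounded, so the extrapolation fails. It becomes correct for $a^*$, including the factor 2, if the normal distribution is replaced by the histogram of $N$ normal samples (see Eqn. 5 below).

### 2.3 Geometrical interpretation of the loss

The size of a closed convex cone is measured by its statistical dimension $\delta(K)=\mathbb E\|\Pi_Kg\|^2$. Here $g$ is standard Gaussian and $\Pi_K$ is the Euclidean projection. Near capacity, each remaining pattern corresponds to half a dimension.

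**Proposition 2.** *If $k\to\infty$ and $k=o(N)$, then $\delta(K_{P_c-k})/k\to1/2$ in probability.*

The cone is also narrow. Call $P$ *critical* if $|P-2N|\le N^{0.55}$ and $\delta(K_P)\ge4$.

**Proposition 3.** *W.o.p., the following hold for every critical $P$. The set of unit vectors of $K_P$ has diameter at most $N^{-0.03}$. The cone has at most $\exp(N^{0.99})$ extreme rays. It contains a unit vector $\hat Y$ with $\sum_{\mu\le P}\langle\xi^\mu,\hat Y\rangle^4\le CN$.*

A typical point on the sphere of radius $\sqrt N$ lies at distance at least about $\sqrt\Lambda$ from the permutations of any given list. A narrow, randomly oriented cone reaches a distance of about $\sqrt{\delta(K)}$ in any given direction. The next statement makes this comparison rigorous.

**Proposition 4.** *Fix $\varepsilon>0$. Let $K\neq\{0\}$ be a closed convex cone with $\delta(K)\le(1-\varepsilon)\Lambda$, whose unit vectors have diameter at most $N^{-0.03}$. Let $U$ be a uniformly random rotation. The probability that $UK$ contains a permutation of $a$ tends to zero, uniformly in $K$ and $a\ne0$.*

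*Proof of Theorem 1(a).* We may assume $\varepsilon<1$. Take $k=\lfloor(2-\varepsilon)\Lambda\rfloor$. By Propositions 2 and 3, w.h.p. the cone $K_{P_c-k}$ meets the hypotheses of Proposition 4 with $\varepsilon/4$ in place of $\varepsilon$. Rotating all patterns by an independent $U$ preserves their law and the value of $P_c$, and replaces this cone by $UK_{P_c-k}$. ∎

## 3 Optimal transport and the construction of an exact permutation

For the converse we must reach an exact permutation inside a cone whose margin is not much larger than $1/N$. One transport step covers almost all of the distance $\sqrt\Lambda$, but it adds noise to the weights. We remove the resulting errors in the histogram one scale at a time.

Let $\mathcal C$ be the set of nonnegative multiples of permutations of $a^*$. Put $\omega=\Lambda^{1/4}$. Throughout, $D$ ranges over the numbers $2^{-i}N^{0.49}$, $i=0,1,\dots$, that are at least $\omega$. At scale $D$, the remaining distance to $\mathcal C$ will be at most $D/\sqrt N$. Define

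$$n_D=\lceil ND^{-0.68}\rceil,\quad j_D=\lceil ND^{-2.03}\rceil,\quad \sigma_D=\frac{D^{1.34}}N,\quad t_D=\frac{D^{2.024}}N,$$

$$s_\mu=\frac{\omega^2}N+\sum_{D:\ \mu\le j_D}\frac{D^{2.026}}N .$$

The exponents are not optimized. For large $N$ we have $n_D\ge N^{0.66}$, $j_D\ge N^{0.005}$, $s_\mu\le1$ and $\sum_{\mu\le3N}s_\mu\le4\omega^2$.

We first reserve a margin $s_\mu$ on pattern $\mu$.

**Proposition 5.** *If $\Lambda\le k=o(N)$, then w.h.p. there is a unit vector $y^*$ with $\langle\xi^\mu,y^*\rangle\ge s_\mu/10$ for all $\mu\le P_c-k$.*

The extra margin on the first $j_D$ patterns can be traded for freedom of motion in many more than $j_D$ directions.

**Proposition 6.** *Fix a positive integer $B$. W.o.p., for every critical $P$ and every $D$, there are a subspace $F_D$ of dimension $Bn_D$ and a vector $p_D$ of norm at most 2 such that:*

*(i) $\|\Pi_{F_D}\xi^\mu\|^2\le Cn_D\log D$ for all $\mu\le P$;*

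*(ii) for $j_D<\mu\le P$ we have $\langle\xi^\mu,p_D\rangle\ge0$, and $\langle\xi^\mu,p_D\rangle\ge n_D/N$ unless $\xi^\mu\perp F_D$;*

*(iii) $\sum_{\mu\le j_D}\big(-\langle\xi^\mu,p_D\rangle-D^{0.001}\big)_+^2\le j_DD^{-10}$.*

The transport steps contract because sorting removes most of the noise that they add.

**Lemma 7.** *Let $1/N\le\bar\sigma\le N^{-0.02}$ and $0\le\sigma\le\bar\sigma$. Let $w$ be a permutation of $a^*$ multiplied by a number in $[1/2,2]$, and let $g$ be standard Gaussian. Then w.o.p.*

$$\operatorname{dist}(w+\sigma g,\mathcal C)\le C\sqrt{\bar\sigma}\,\log(eN\bar\sigma).$$

The next proposition combines all the transport steps. We write $\operatorname{gw}(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$ for the Gaussian width.

**Proposition 8.** *For each $\varepsilon\in(0,1)$ there is an integer $B$ with the following property. Let $z$ be a unit vector. Let $\mathcal Q\subset z^\perp$ be a polytope whose points have norm at most $N^{-0.025}$, with $\operatorname{gw}(\mathcal Q)\ge(1+\varepsilon)\sqrt\Lambda$. Let $F_D$ be subspaces of dimension $Bn_D$, and let $U$ be Haar distributed on $O(N)$.*

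*Using auxiliary randomness, one can w.h.p. choose a vertex $v$ of $\mathcal Q$, a number $t\in[0,1-\varepsilon/4]$ and vectors $v_D\in F_D$ with $\|v_D\|\le C\sigma_D$ such that*

$$y=z+tv+\sum_Dv_D\qquad\text{satisfies}\qquad \operatorname{dist}(\sqrt N\,Uy,\mathcal C)\le\frac{2\omega}{\sqrt N}. \tag{2}$$

*Moreover, set $v_D=0$ on failure. Then for each fixed $\xi$, the variable $\langle\xi,v_D\rangle$ is sub-Gaussian with scale $C\sigma_D\|\Pi_{F_D}\xi\|/\sqrt{n_D}$.*

Sorting the vector in Eqn. 2 gives a permutation of $a^*$ that may still misclassify some patterns. In Appendix A.3 we repair these errors by swapping weights of nearby rank. This completes the proof of Theorem 1(b).

## 4 Summary and Discussion

For Gaussian patterns at zero margin, fixing all $N$ weight values in advance costs at least $(2-o(1))\log\log N$ patterns, and the Gaussian quantile list attains this bound. The factor 2 is the number of patterns stored per statistical dimension. The factor $\log\log N$ is the harmonic sum $\sum1/i$ over the roughly $\log N$ Hermite modes that a sample of size $N$ resolves.

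The theorem is asymptotic, and our estimates give no useful bound at biological values of $N$. The proof establishes that a suitable permutation exists; it does not analyze DisCo-SGD. It would be interesting to find the corresponding finite-size loss at positive margin, and for the lognormal distributions considered in [1].

## References

1. W. Zhong, B. Sorscher, D. D. Lee, H. Sompolinsky. A theory of learning with constrained weight-distribution. arXiv:2206.08933.
2. Y. Qiu, R. Suda. Train-by-reconnect: decoupling locations of weights from their values. arXiv:2003.02570.
3. Y. Cai, G. Chen, Z. Qiao. Neural networks trained by weight permutation are universal approximators. arXiv:2407.01033.
4. T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.
5. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
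6. E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21, 1988.
7. M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Commun. Math. Phys.* 234, 2003.
8. H. Gutfreund, Y. Stein. Capacity of neural networks with discrete synaptic couplings. *J. Phys. A* 23, 1990.
9. C. Baldassi, F. Gerace, C. Lucibello, L. Saglietti, R. Zecchina. Learning may need only a few bits of synaptic precision. arXiv:1602.04129.
10. M. Stojnic. Discrete perceptrons. arXiv:1306.4375.
11. J. Ding, N. Sun. Capacity lower bound for the Ising perceptron. arXiv:1809.07742.
12. B. Huang. Capacity threshold for the Ising perceptron. arXiv:2404.18902.
13. Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.
14. OpenAI. The free energy of the Ising random perceptron; The free energy of the spherical random perceptron. Preprints, September 2026.
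15. T. de Wet, J. H. Venter. Asymptotic distributions of certain test criteria of normality. *South African Statist. J.* 6, 1972.
16. E. del Barrio, J. A. Cuesta-Albertos, C. Matrán, J. M. Rodríguez-Rodríguez. Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.* 27, 1999.
17. P. Berthet, J. C. Fort. Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution. arXiv:2001.09817.
18. R. Schneider, W. Weil. *Stochastic and Integral Geometry*, Section 6.5. Springer, 2008.
19. D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
20. M. B. McCoy, J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. arXiv:1308.5265.
21. D. J. Altschuler, K. Tikhomirov. A note on the capacity of the binary perceptron. arXiv:2401.15092.
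22. M. Wyart, S. R. Nagel, T. A. Witten. Geometric origin of excess low-frequency vibrational modes in weakly connected amorphous solids. *Europhys. Lett.* 72, 2005.
23. S. Franz, G. Parisi, P. Urbani, F. Zamponi. Universal spectrum of normal modes in low-temperature glasses. *PNAS* 112, 2015.
24. Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56, 2010.
25. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.
26. S. Li, T. Schramm, K. Zhou. Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.
27. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
28. M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.* 47, 1993.

## A Appendix

### Preliminaries

The positive constants $c,C$ may depend on $\varepsilon$ and $B$, and $N$ is always large. Since $\omega\to\infty$, every scale $D$ is also large. We write $\hat x=x/\|x\|$. The matrix $A$ has rows $\xi^1,\dots,\xi^P$, and $A_I$ is its restriction to the rows in $I$. Vector inequalities are coordinatewise. We write $\mathrm{Bin}(r)$ for an independent Binomial$(r,1/2)$ variable. We use the following known results.

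**(F1) Concentration** [27]. A 1-Lipschitz function of a standard Gaussian vector has sub-Gaussian fluctuations of scale $C$. On the unit sphere of $\mathbb R^n$, and on $SO(n)$ with the Frobenius metric, the scale is $C/\sqrt n$. For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

**(F2) Intrinsic volumes** [18–20]. The intrinsic volumes of a closed convex cone $K\subset\mathbb R^n$ are the law of a variable $V(K)\in\{0,\dots,n\}$ with these properties.

- Its mean is $\delta=\delta(K)$, its variance is at most $2\delta$, and $\mathbb P(|V-\delta|\ge t)\le2e^{-ct^2/(\delta+t)}$.
- $\mathbb P(V=0)=\mathbb P(\Pi_Kg=0)$.
- For a product of cones the variables add independently, and $V(\mathbb R_+^r)\sim\mathrm{Bin}(r)$.
- Averaged over a uniformly random half-space $\mathcal H$, the law of $V(K\cap\mathcal H)$ is that of $(V(K)-\mathrm{Bin}(1))_+$.
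- If $K$ is not a subspace, a uniformly random subspace of codimension $r$ meets $K\setminus\{0\}$ with probability $2\,\mathbb P(V\in\{r+1,r+3,\dots\})$.
- If $T\ne\emptyset$ is the set of unit vectors of $K$, then $\operatorname{gw}(T)^2\le\delta\le\operatorname{gw}(T)^2+1$.

**(F3) Talagrand's comparison theorem** [27]. Suppose a centered process $(X_y)_{y\in T}$ vanishes at one point and has sub-Gaussian increments of scale $L\|y-y'\|$. Then $\mathbb E\sup|X_y|\le CL\operatorname{gw}(T)$.

**(F4) Relative VC inequality** [28]. Let a class of sets have growth function $\mathsf S$, and let $\mathbb P_m$ be the empirical measure of $m$ independent samples. Except with probability $4\mathsf S(2m)e^{-mt^2/4}$, every set $E$ in the class satisfies $\mathbb P_m(E)\ge\mathbb P(E)-t\sqrt{\mathbb P(E)}$.

**(F5) Partial coloring** [25]. Let $\theta\in[0,1]^n$, $b_\mu\in\mathbb R^n$ and $c_\mu\ge0$, with $\sum_\mu e^{-c_\mu^2/16}\le n/16$. There is $\theta'\in[0,1]^n$, with at least $n/2$ coordinates in $\{0,1\}$, such that $|\langle b_\mu,\theta'-\theta\rangle|\le c_\mu\|b_\mu\|$ for all $\mu$.

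**(F6) Gaussian samples** [16, 17]. If $\hat q_g$ is the histogram of $N$ standard normal samples, then $NW_2(\hat q_g,\mathcal N(0,1))^2/\Lambda\to1$ in probability.

### A.1 Capacity supplemental materials

#### A.1.1 The lifetime of a cone: proof of Proposition 2

Intersect a cone $K$ with independent random half-spaces. It survives the first intersection, meaning that it stays nonzero, with probability $\mathbb P(V(K)\ge1)$. By (F2), it survives $r\ge1$ intersections with probability

$$\mathbb P\big(\mathrm{Bin}(r-1)\le V(K)-1\big). \tag{3}$$

Its lifetime is therefore distributed as the number of tosses needed to see $V(K)$ heads. This has mean $2\delta(K)$ and variance at most $10\delta(K)$.

Write $\delta_P=\delta(K_P)$, which is nonincreasing in $P$. Let $d\to\infty$ with $d\le N$, and let $\tau$ be the first $P$ with $\delta_P<d$. We show that $\delta_\tau/d\to1$ in probability.

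Fix $\varepsilon\in(0,1)$. If $\delta_{P+1}\le(1-\varepsilon)\delta_P$, Markov's inequality gives $V(K_{P+1})\le(1-\varepsilon/2)\delta_P$ with probability at least $\varepsilon/2$. Hence, when $\delta_P\ge d$,

$$\mathbb P\big(\delta_{P+1}\le(1-\varepsilon)\delta_P\mid K_P\big)\le\frac2\varepsilon\,\mathbb P\big(V(K_P)\le(1-\varepsilon/2)\delta_P+1\mid K_P\big)\le Ce^{-c\delta_P}.$$

By the formula for the mean lifetime, the expected number of $P$ with $\delta_P\in[2^id,2^{i+1}d)$ is at most $1+2^{i+2}d$. Thus

$$\mathbb P\big(\delta_\tau\le(1-\varepsilon)d\big)\le C\sum_{i\ge0}2^id\,e^{-c2^id}\to0.$$

Applying Eqn. 3 at the stopping time $\tau$ gives $(P_c-\tau)/d\to2$ in probability. Taking $d=(1\pm\varepsilon)k/2$ and using monotonicity proves the proposition. ∎

#### A.1.2 The active constraints

Fix $P$ with $|P-2N|\le N^{0.55}$. Let $h$ be an independent standard Gaussian vector and put $Y=\Pi_{K_P}h$. When $Y\ne0$, let $I=\{\mu:\langle\xi^\mu,Y\rangle=0\}$ be its active set.

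For a given set $I$ with $|I|<N$, write $\Pi_{\ker A_I}h=h+A_I^\top\lambda$. Almost surely, $I$ is the active set exactly when $\lambda>0$ and $\langle\xi^\mu,\Pi_{\ker A_I}h\rangle>0$ for all $\mu\notin I$. Exactly one of the $2^P$ ways of changing the signs of the patterns achieves this. We draw three conclusions.

- Each such $I$ has probability $2^{-P}$. So w.o.p. either $Y=0$ or $N-N^{0.6}\le|I|<N$.
- Given $I$, every event that is invariant under sign changes keeps its original Gaussian probability.
- Given $(I,A_I,h)$, the other patterns are independent Gaussians conditioned on $\langle\xi^\mu,\hat Y\rangle>0$.

For $R\subset I$, let $F(R)=\ker A_{I\setminus R}$. Put $\ell(n)=n\log(eN/n)$.

**Lemma 9.** *Let $\gamma\ge N^{-1/2}$, and let $h'$ be a further independent standard Gaussian vector. W.o.p., either $Y=0$ or the following hold for all $N^{0.6}\le n\le N$ and all $R\subset I$ with $|R|\le n$.*

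*(a) $\|\Pi_{F(R)}\xi\|^2\le C\ell(n)$ for every $\xi\in\{\xi^1,\dots,\xi^P,h'\}$.*

*(b) At most $3\gamma N$ patterns have $0<\langle\xi^\mu,\hat Y\rangle\le\gamma$, and $\sum_\mu\langle\xi^\mu,\hat Y\rangle^4\le CN$.*

*(c) If $y\in F(R)$ is a unit vector and $\theta=\|y-\hat Y\|\ge C\ell(n)/N$, then at least $c\theta N$ patterns have $\langle\xi^\mu,y\rangle\le-c\theta$.*

*Proof.* There are at most $e^{\ell(n)}$ sets $R$, and $\dim F(R)\le2n$.

Statement (a) is invariant under sign changes. Under the Gaussian law, each squared norm is zero or chi-squared with at most $2n$ degrees of freedom. A union bound gives (a). Statement (b) holds because the variables $\langle\xi^\mu,\hat Y\rangle$, $\mu\notin I$, are independent and half-normal.

For (c), condition on $(I,A_I,h)$. Let $\phi$ be the angle between $y$ and $\hat Y$. For $\mu\notin I$, the variable $\langle\xi^\mu,y\rangle$ has the law of $|Z|\cos\phi+Z'\sin\phi$, with $Z,Z'$ independent standard normals. It is at most $-c\theta$ with probability at least $c\theta$. To see this, use the event $\{|Z|\le\sin\phi,\ Z'\le-2\}$ if $\phi\le\pi/2$, and $\{|Z|\ge1,\ Z'\le-1\}$ otherwise.

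There are between $N/2$ and $3N$ such patterns. By Sauer's lemma, the affine half-spaces with normal in some $F(R)$ have growth function at most $e^{C\ell(n)}$ on $6N$ points. Now apply (F4) with $t^2$ a large multiple of $\ell(n)/N$. ∎

If $P$ is critical, Chebyshev's inequality gives $\mathbb P(Y\ne0\mid A)\ge1/2$. To prove Propositions 3 and 6, it therefore suffices to show, for each fixed $P$, that w.o.p. either $Y=0$ or their conclusions hold. A union bound over $P$ and $D$ then finishes the argument.

#### A.1.3 Narrowness: proof of Proposition 3

The fourth-moment bound is Lemma 9(b).

*Diameter.* Put $\eta=N^{-0.04}$. Under the Gaussian law, $\lambda$ is $\mathcal N(0,(A_IA_I^\top)^{-1})$ given $A_I$. So it has the multivariate $t$ law $G/\chi_{N-|I|+1}$, where $G$ is standard Gaussian and independent of the chi variable. Hence w.o.p. all but $\eta N$ of the $\lambda_\mu$ are at least $\eta/(2N^{0.3})$.

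Every unit vector $y\in K_P$ satisfies

$$\sum_{\mu\in I}\lambda_\mu\langle\xi^\mu,y\rangle=\langle Y-h,y\rangle\le\|h\|\le2\sqrt N,$$

and all terms are nonnegative. Therefore $\langle\xi^\mu,y\rangle\le4N^{-0.12}$ for all but $2\eta N$ indices in $I$.

Let $R$ consist of these exceptions and the first $\lceil\eta N\rceil$ elements of $I$. After the latter are removed, (F1) shows that the least singular value of the remaining rows of $A_I$ is at least $\eta\sqrt N/4$, w.o.p. Removing further rows cannot decrease it. Thus

$$\operatorname{dist}(y,F(R))\le\frac{4N^{0.38}}{\eta\sqrt N/4}=16N^{-0.08}.$$

Choose a unit vector $\tilde y\in F(R)$ within $32N^{-0.08}$ of $y$, and put $\theta=\|\tilde y-\hat Y\|$. Since $Ay\ge0$ and $\|A\|\le C\sqrt N$, the negative part of $A\tilde y$ has squared norm at most $CN^{0.84}$. By Lemma 9(c), either $\theta\le C\eta\log N$ or $\theta^3\le CN^{-0.16}$. In both cases $\|y-\hat Y\|\le CN^{-0.04}\log N$, which proves the diameter bound.

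*Extreme rays.* An extreme ray, with unit vector $y$, is determined by a set $I'$ of $N-1$ patterns orthogonal to it. Take $\gamma=N^{-0.02}$. For $\mu\in I'\setminus I$, either $0<\langle\xi^\mu,\hat Y\rangle\le\gamma$ or $|\langle\xi^\mu,\hat Y-y\rangle|>\gamma$. Hence

$$|I\setminus I'|\le|I'\setminus I|\le3\gamma N+CN^{0.94}/\gamma^2\le CN^{0.98}.$$

There are at most $\exp(N^{0.99})$ such sets $I'$. ∎

#### A.1.4 Hermite statistics: proof of Proposition 4

Let $\mathrm{He}_i$ be the orthonormal Hermite polynomials, so that $\mathrm{He}_i'=\sqrt i\,\mathrm{He}_{i-1}$. Put $m=\lfloor\log N/\Lambda^2\rfloor$. Let $\chi$ be a fixed smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $3\le i\le m$, define

$$f_i(t)=\chi\Big(\frac t{\log N}\Big)\frac{\mathrm{He}_i(t)}{\sqrt i},\qquad\Psi_i(x)=\frac1{\sqrt N}\sum_{l=1}^Nf_i(x_l).$$

The functions $f_i,f_i',f_i''$ are bounded by $J=(C\log N)^{m+2}=N^{o(1)}$. For a standard normal $Z$, up to errors smaller than every power of $N$,

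$$\operatorname{Var}f_i(Z)=1/i,\qquad\mathbb Ef_i'(Z)f_j'(Z)=\mathbf 1_{i=j},\qquad\mathbb EZf_i'(Z)=0.$$

Rescale $a$ to have norm $\sqrt N$. The map $\Psi=(\Psi_3,\dots,\Psi_m)$ equals $\Psi(a)$ at every permutation of $a$.

Let $T$ be the set of unit vectors of $K$, and put $\Delta=N^{-0.03}$. Fix $z\in T$ and let $x=\sqrt NUz$.

*Step 1: the statistics at $x$ are far from their target.* Write $x=\sqrt N\hat g$ with $g$ standard Gaussian. Then $\|x-g\|$ is bounded in probability.

Each entry of the Gram matrix of the gradients $\nabla\Psi_i(g)$ is within $N^{-1/2+o(1)}$, in $L^2$, of the corresponding entry of the identity. So the Jacobian satisfies $\mathbb E\|\nabla\Psi(g)\|_{\rm op}^2\le1+o(1)$. Each Hessian has norm at most $J/\sqrt N$, so w.h.p. $\|\nabla\Psi(x)\|_{\rm op}\le1+o(1)$ as well.

The Gaussian Poincaré inequality gives $\operatorname{Var}\|\Psi(g)-\Psi(a)\|\le2$. On the other hand,

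$$\mathbb E\|\Psi(g)-\Psi(a)\|^2\ge\sum_{i=3}^m\frac1i-o(1)=(1-o(1))\Lambda.$$

Since $\mathbb EZf_i'(Z)$ is negligible, $\langle\nabla\Psi_i(g),g\rangle$ has $L^2$ norm at most $N^{o(1)}$. A Taylor expansion along the ray through $g$ then shows that $\|\Psi(x)-\Psi(g)\|=o(1)$ w.h.p. Therefore, w.h.p. and uniformly in $a$,

$$\|\Psi(x)-\Psi(a)\|\ge(1-o(1))\sqrt\Lambda. \tag{4}$$

*Step 2: the statistics are nearly linear on the cone.* For $y\in T$, put $y_\perp=y-\langle y,z\rangle z$ and

$$R_i(y)=\Psi_i(\sqrt NUy)-\Psi_i(x)-\langle\nabla\Psi_i(x),\sqrt NUy_\perp\rangle.$$

Given $x$, the remaining randomness is a Haar rotation of $z^\perp$. The gradient of $R_i(y)$ with respect to the restriction of $U$ to $z^\perp$ is

$$\sqrt N\big(\nabla\Psi_i(\sqrt NUy)-\nabla\Psi_i(x)\big)y_\perp^\top.$$

By the Hessian bound, the gradient of $R_i(y)-R_i(y')$ has Frobenius norm at most $2\sqrt NJ\Delta\|y-y'\|$. By (F1) and (F3),

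$$\mathbb E\sup_{y\in T}\big|R_i(y)-\mathbb E[R_i(y)\mid x]\big|\le CJ\Delta\sqrt\Lambda.$$

The conditional mean depends only on the angle $\theta\le2\Delta$ between $y$ and $z$, and the linear term does not contribute to it. Let $y_\theta$ be a fixed great circle starting at $z$. Then

$$\mathbb E\sup_{y\in T}\big|\mathbb E[R_i(y)\mid x]\big|\le\int_0^{2\Delta}\mathbb E\big|\langle\nabla\Psi_i(\sqrt NUy_\theta),\sqrt NU\dot y_\theta\rangle\big|\,d\theta\le CJ\Delta.$$

Here we used $\|\nabla\Psi_i\|\le J$, and that $U\dot y_\theta$ is a uniform unit vector orthogonal to $Uy_\theta$. Summing over $i$ gives $\sup_T\|R(y)\|=o(1)$ w.h.p.

*Step 3: the linear part cannot close the gap.* Let $u$ be the unit vector along $\Psi(a)-\Psi(x)$. It depends only on $x$. If $\sqrt NUy$ is a permutation of $a$ for some $y\in T$, Step 2 gives

$$\|\Psi(a)-\Psi(x)\|\le\sup_{y\in T}\langle\nabla\Psi(x)^\top u,\sqrt NUy_\perp\rangle+o(1).$$

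Given $x$, the projection of $U^\top\nabla\Psi(x)^\top u$ onto $z^\perp$ has a uniform direction. Its length is at most $1+o(1)$ w.h.p. The right side is therefore w.h.p. at most

$$(1+o(1))\operatorname{gw}(T)+o(\sqrt\Lambda)\le\big(\sqrt{1-\varepsilon}+o(1)\big)\sqrt\Lambda.$$

This contradicts Eqn. 4. ∎

### A.2 Optimal transport supplemental materials

#### A.2.1 The price of a margin: proof of Proposition 5

Let $m=\lceil3N/2\rceil$ and $s=(s_1,\dots,s_m)$. Define the convex cone

$$O_s=\{x\in\mathbb R^m:\ x\ge s\|x\|/\sqrt N\}.$$

For every $g\in\mathbb R^m$, this cone contains $g_++2s\|g_+\|/\sqrt N$. It follows that

$$m-\delta(O_s)=\mathbb E\operatorname{dist}(g,O_s)^2\le m/2+C\|s\|_1,$$

so $\delta(O_s)\ge m/2-C\omega^2$.

For $P>m$, the range of $A$ is a uniformly random subspace of codimension $P-N$. Apply the subspace formula in (F2), and use one factor $\mathbb R_+$ to remove the parity condition. The probability that some $y\ne0$ has $Ay\in O_s\times\mathbb R_+^{P-m}$ is then

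$$\mathbb P\big(V(O_s)+\mathrm{Bin}(P-m-1)\ge P-N\big)=\mathbb P\big(\mathrm{Bin}(P-m-1)\le V(O_s)+N-m-1\big).$$

The sum of these probabilities over $P>m$ is $2\,\mathbb E(V(O_s)+N-m)_+\ge2N-m-C\omega^2$. For $s=0$ the same sum equals $2N-m+o(1)$. Hence the expected number of $P\in(m,P_c]$ for which no such $y$ exists is at most $C\omega^2$.

By exchangeability at each fixed $P$, the same bound holds when $O_s$ is imposed on the last $m$ patterns. Since $\omega^2=o(k)$, w.h.p. some $P\in[P_c-k,P_c]$ admits unit vectors of both kinds.

W.h.p. the two blocks cover all $P$ patterns, and by (F1) each block has least singular value at least $\sqrt N/5$. Also $s_\mu\ge\omega^2/N$ for all $\mu$, with equality for $\mu>m$. The normalized sum of the two vectors is the required $y^*$. ∎

#### A.2.2 Soft directions: proof of Proposition 6

Keep the notation of A.1.2 and assume $Y\ne0$. Write $n=n_D$, $j=j_D$ and $\gamma=n/N$. Let $K'$ be the cone defined by patterns $j+1,\dots,P$, and put $Y'=\Pi_{K'}h'$.

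By Eqn. 3, a cone with $\delta\le j/4$ survives $j$ new patterns with probability at most $Ce^{-cj}$. Since $K_P\ne\{0\}$, we may assume $\delta(K')>j/4$. Then w.o.p.

$$\langle h',\hat Y'\rangle=\|Y'\|\ge\sqrt j/4.$$

Let $R'=\{\mu\in I:\langle\xi^\mu,Y'\rangle\ne0\}$. We claim that $|R'|>m$, where $m=(B+8)n$.

Suppose not. Both $\hat Y$ and $\hat Y'$ lie in $F(R')$, and $\hat Y'$ violates at most $j=o(\ell(m))$ constraints. Lemma 9(c) then gives $\|\hat Y'-\hat Y\|\le C\ell(m)/N$. By Lemma 9(a), w.o.p.

$$\frac{\sqrt j}4\le\langle h',\hat Y\rangle+\frac{C\ell(m)^{3/2}}N\le\log N+C\sqrt N\,D^{-1.02}(\log D)^{3/2}.$$

This is impossible, because $\sqrt j\ge\sqrt ND^{-1.015}$ and $j\ge N^{0.005}$.

The sign symmetry of A.1.2 also applies to $K'$. So w.o.p. at most $3n$ indices $\mu>j$ have $0<\langle\xi^\mu,\hat Y'\rangle\le\gamma$. We can therefore choose $R\subset R'$ of size $(B+3)n$ such that $\langle\xi^\mu,\hat Y'\rangle>\gamma$ for all $\mu\in R$.

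By Lemma 9(b), at most $3n$ patterns have $0<\langle\xi^\mu,\hat Y\rangle\le\gamma$. Let $F_D\subset F(R)$ be a subspace of dimension $Bn$ orthogonal to these patterns, and put $p_D=\hat Y+\hat Y'$.

Statement (i) follows from Lemma 9(a). For (ii), both vectors satisfy the constraints $\mu>j$. A pattern that is not orthogonal to $F_D$ either belongs to $R$ or has $\langle\xi^\mu,\hat Y\rangle>\gamma$.

For $\mu\le j$ we have $\langle\xi^\mu,p_D\rangle\ge Z_\mu:=\langle\xi^\mu,\hat Y'\rangle$. Given $Y'\neq0$ alone, the $Z_\mu$ are independent standard normals. For each fixed $r$, w.o.p. $\sum_{\mu\le j}|Z_\mu|^{r+2}\le C_rj$. Statement (iii) follows from $(|Z|-b)_+^2\le|Z|^{r+2}b^{-r}$, with $b=D^{0.001}$ and $r$ large. ∎

#### A.2.3 Sorting a noisy list: proof of Lemma 7

The distance is a $\sigma$-Lipschitz function of $g$, so w.o.p. it exceeds its mean by at most $\sqrt{\bar\sigma}$. After permuting and rescaling, it suffices to consider $x=\sqrt{1-\sigma^2}\,a^*+\sigma g$ with $\sigma\le2\bar\sigma$.

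If $\sigma<10/N$, then $\mathbb E\|x-a^*\|^2\le C/N$ and we are done. Otherwise, put $L=\log(eN\sigma)$ and let $x_{(i)}$ be the sorted coordinates. We show that

$$\mathbb E\sum_i(x_{(i)}-a_i^*)^2\le C\sigma L^2.$$

*Extreme ranks.* Let $i_0=\lceil1/\sigma\rceil$ and $\varphi(t)=(t^2-C\sigma^2L)_+$. Sorted matching minimizes every convex cost. So the lowest and highest $i_0$ ranks contribute at most

$$2i_0C\sigma^2L+\sum_l\varphi(x_l-a_l^*).$$

Each $a_l^*$ is the conditional mean of a standard normal on one of $N$ equally likely bins. By Jensen's inequality, the last sum has mean at most $N\,\mathbb E\varphi(\sqrt2\sigma Z)\le C\sigma$, provided the constant in $\varphi$ is large. The total is at most $C\sigma L$.

*Other ranks.* By symmetry we may take $i_0<i\le\lceil N/2\rceil$. The count $\#\{l:x_l\le t\}$ is a sum of independent indicators with means $f_t(a_l^*)$, where $f_t(b)=\Phi\big((t-\sqrt{1-\sigma^2}\,b)/\sigma\big)$.

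For any function $f$, the difference $|\sum_lf(a_l^*)-N\mathbb Ef(Z)|$ is at most the total variation of $f$. So the mean of the count is within 1 of $r=N\Phi(t)$. Its variance is at most

$$1+N\,\mathbb E\big[f_t(Z)(1-f_t(Z))\big]=1+\frac N{2\pi}\int_{1-\sigma^2}^1\frac{e^{-t^2/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho\le1+CN\sigma e^{-t^2/2}.$$

We have $Ne^{-t^2/2}\le Cr\sqrt{\log(eN/r)}$. So the variance is at most $C\sigma iL$ whenever $|r-i|\le i/2$. Bernstein's inequality gives

$$\mathbb P\big(|N\Phi(x_{(i)})-i|>s\big)\le C\exp\Big(-\frac{cs^2}{\sigma iL+s}\Big),\qquad0\le s\le i/2.$$

At $s=i/2$ this is at most $Ce^{-c/\sigma}$, so larger deviations contribute negligibly by Cauchy–Schwarz. On $[i/2,3i/2]$, the map $r\mapsto\Phi^{-1}(r/N)$ is $C/i$-Lipschitz, and $N\Phi(a_i^*)\in[i-1,i]$. Hence $\mathbb E(x_{(i)}-a_i^*)^2\le C\sigma L/i$. Summing over $i>i_0$ gives $C\sigma L^2$. ∎

#### A.2.4 Transport along random subspaces

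**Lemma 10.** *Let $W_0$ be a two-dimensional subspace. Let $x_1\in W_0$ satisfy $\|x_1\|=(1+o(1))\sqrt N$ and $\operatorname{dist}(x_1,\mathcal C)\le N^{-0.01}$. Let $(G_D)$ be a uniformly random system of mutually orthogonal subspaces of $W_0^\perp$, with $\dim G_D=n_D$. W.h.p. there is $x\in W_0+\sum_DG_D$ such that*

$$\operatorname{dist}(x,\mathcal C)\le\frac\omega{\sqrt N},\qquad\|\Pi_{W_0}x-x_1\|\le4N^{-0.01},\qquad\|\Pi_{G_D}x\|\le C\sigma_D\sqrt N\ \text{ for all }D.$$

*Proof.* Take independent $N\times n_D$ standard Gaussian matrices $\Gamma_D$. Generate $(G_D)$ by orthogonalizing their ranges against $W_0$ and against each other, in decreasing order of $D$.

Start from $x=x_1$. Suppose that at scale $D$ we have $\operatorname{dist}(x,\mathcal C)\le d=D/\sqrt N$. Let $w$ be a nearest point of $\mathcal C$, and put $r=w-x$. If $r=0$, do nothing. Otherwise add to $x$ the vector

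$$\frac{\Gamma_D\Gamma_D^\top r}{\|\Gamma_D^\top\hat r\|^2}=r+\sigma\big(g-\langle g,\hat r\rangle\hat r\big),\qquad\sigma=\frac{\|r\|}{\|\Gamma_D^\top\hat r\|}.$$

Here $g$ is standard Gaussian, independent of $\sigma$ and of the past. W.o.p., $\sigma\le2d/\sqrt{n_D}\le2\sigma_D$. By Lemma 7, the new distance to $\mathcal C$ is w.o.p. at most

$$\frac{CD^{0.67}\log D}{\sqrt N}+\frac{2d\log N}{\sqrt{n_D}}\le\frac d2.$$

W.o.p. the increment has norm at most $C\sigma_D\sqrt N$, and its projection onto $W_0$ has norm at most $2d$. In particular $\|x\|$ stays $(1+o(1))\sqrt N$, as Lemma 7 requires. Only the increments at scales $D'\le D$ have a component in $G_D$. Summing geometric series gives the stated bounds. ∎

#### A.2.5 The complete transport: proof of Proposition 8

The first move will depend on $U$. The main task is to recover the randomness that Lemma 10 needs afterward.

*Step 1: the initial distance.* Let $x_0=\sqrt NUz$, and write $x_0=\sqrt N\hat g$. Since $a^*$ consists of the bin means,

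$$NW_2(\hat q_g,\mathcal N(0,1))^2=\sum_i(g_{(i)}-a_i^*)^2+\big(N-\|a^*\|^2\big).$$

The last term is the sum of the variances within the bins. It is $O(1)$: the two end bins have bounded variance, and every other bin $i$ has length at most $C/\min(i,N+1-i)$. By (F6), in probability,

$$\sum_i(g_{(i)}-a_i^*)^2=(1+o(1))\Lambda. \tag{5}$$

Arrange $a^*$ in the order of $x_0$, and rescale it to a vector $w_0$ such that $r_0=w_0-x_0$ is orthogonal to $x_0$. W.h.p. the rescaling factor is $1+O(\Lambda/N)$ and $\|r_0\|=(1+o(1))\sqrt\Lambda$.

*Step 2: the first move.* Let $\rho=(1+\varepsilon/2)/(1+\varepsilon)$ and $\rho'=\sqrt{1-\rho^2}$. Given $x_0$, the vector $U^\top\hat r_0$ is uniform on the unit sphere of $z^\perp$. We may therefore generate $U$ as follows. Draw $x_0$ and two independent standard Gaussian vectors $H,H'$ in $z^\perp$. Put $h=\rho H+\rho'H'$. Then draw $U$ uniformly subject to $Uz=\hat x_0$ and $U\hat h=\hat r_0$.

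Let $v$ be the vertex of $\mathcal Q$ that maximizes $\langle H,v\rangle$. Since $\mathcal Q$ has radius $o(1)$, w.h.p. $\langle h,v\rangle=\rho\operatorname{gw}(\mathcal Q)+o(1)$. Hence

$$t_0:=\frac{\|r_0\|}{\sqrt N\langle\hat h,v\rangle}\qquad\text{satisfies}\qquad 0<t_0\le\frac{1+o(1)}{1+\varepsilon/2}\le1-\frac\varepsilon3+o(1).$$

Put $x_1=\sqrt NU(z+t_0v)$. Then $x_1=w_0+\sigma\sqrt N\vartheta$, where $\sigma\le N^{-0.025}$. Given $(x_0,H,H')$, the vector $\vartheta$ is a uniform unit vector orthogonal to $x_0$ and $r_0$. We can couple $\sqrt N\vartheta$ with a standard Gaussian vector at a distance that is bounded in probability. Lemma 7 then gives $\operatorname{dist}(x_1,\mathcal C)\le N^{-0.01}$ w.h.p.

*Step 3: restoring uniformity.* Let $V_0=\operatorname{span}(z,v)$ and $W_0=UV_0$. Put $B'=\lceil4/\rho'^2\rceil$ and $B=3B'+1$.

Choose mutually orthogonal subspaces $E_D\subset F_D$ of dimension $B'n_D$, all orthogonal to $z$, $v$ and $H$. This can be done in decreasing order of $D$, because $\sum_{D'\ge D}n_{D'}\le3n_D$. We make the choice a function of $H$ alone.

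Let $u$ be the unit vector along $\Pi_{V_0^\perp}h$. Since $\Pi_{E_D}h=\rho'\Pi_{E_D}H'$, w.o.p. $\|\Pi_{E_D}u\|^2\ge2n_D/N$.

Independently of everything else, draw numbers $(b_D)$ with the following law. They are the squared projections of a fixed unit vector onto a uniformly random orthogonal system, of dimensions $(n_D)$, in $\mathbb R^{N-2}$. W.o.p. $b_D\le2n_D/N$ for all $D$.

We can therefore choose $R_D$ uniformly among the $n_D$-dimensional subspaces of $E_D$ that satisfy $\|\Pi_{R_D}u\|^2=b_D$. Put $G_D=UR_D$.

Condition on $(x_0,H,H',Uv)$. This determines $x_1$ and the restriction of $U$ to $V_0+\mathbb Ru$. On the orthogonal complement, $U$ remains Haar. So the law of $(G_D)$ is invariant under the orthogonal maps that fix $W_0$ and $Uu$ pointwise.

The orbits of this group on orthogonal systems in $W_0^\perp$ are labelled by the numbers $\|\Pi_{G_D}Uu\|^2$. These equal $b_D$, and so have the same law as for a uniform system. Thus, up to an event of probability $o(1)$, the system $(G_D)$ is conditionally uniform.

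Lemma 10 now gives a point $x$. We select it measurably as a function of $(x_1,W_0,(G_D))$ alone. Write

$$U^\top x/\sqrt N=\alpha z+t'v+\sum_Dv_D',\qquad v_D'\in R_D,\quad\|v_D'\|\le C\sigma_D.$$

We have $\|(\alpha-1)z+(t'-t_0)v\|\le4N^{-0.51}$, while $t_0\|v\|\ge\|r_0\|/\sqrt N\ge N^{-1/2}$. Hence $\alpha=1+o(1)$ and $t'=(1+o(1))t_0$. Dividing by $\alpha$ gives Eqn. 2.

*Step 4: the law of the corrections.* Condition on $(x_0,H)$. Let $O$ be an orthogonal map that preserves each $E_D$ and is the identity on the complement of their sum. The substitution

$$(H',U,(R_D))\mapsto(OH',UO^\top,(OR_D))$$

preserves the joint law. It leaves $x_1$, $W_0$, $(G_D)$, $x$ and the success event unchanged, and it sends $v_D$ to $Ov_D$.

So, given its norm, $v_D$ has a uniform direction in $E_D$. Since $E_D\subset F_D$ and $\dim E_D\ge n_D$, the sub-Gaussian bound follows from (F1). ∎

### A.3 Rounding to a permutation: proof of Theorem 1(b)

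Fix $\varepsilon\in(0,1)$. Put $k=\lceil2(1+2\varepsilon)^2\Lambda\rceil$, $P=P_c-k$ and $K=K_P$. Let $U$ be an independent Haar matrix. By rotation invariance, it suffices to show that w.h.p. some permutation $w$ of $a^*$ satisfies $AU^\top w\ge0$. Since $\varepsilon$ is arbitrary, this proves the theorem.

Condition on the patterns. W.h.p. $P$ is critical, and the conclusions of Propositions 2, 3, 5 and 6 hold with the constant $B$ of Proposition 8. By (F1) and a union bound, we may also assume that $\|A\|\le C\sqrt N$, and that $\|A^\top\lambda\|\ge\sqrt N\|\lambda\|/2$ for every *sparse* $\lambda$. Here sparse means that $\lambda$ has at most $\beta N$ nonzero entries, with $\beta=\omega^{-1/2}$.

#### A.3.1 An approximate solution

Let $z=\nu(y^*+\sum_Dt_Dp_D)$, where $\nu$ makes $z$ a unit vector. Since $\sum_Dt_D=o(1)$, we have $\nu=1+o(1)$. Put

$$\mathcal Q=(K-\nu y^*)\cap z^\perp.$$

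Its points are $\nu\big(\frac{\langle y^*,z\rangle}{\langle y,z\rangle}y-y^*\big)$, for unit vectors $y\in K$. By Proposition 3, the ratio is $1+O(N^{-0.03})$. So $\mathcal Q$ is a polytope of radius $O(N^{-0.03})$, with at most $\exp(N^{0.99})$ vertices. By Proposition 2 and (F2), $\operatorname{gw}(\mathcal Q)=(1+2\varepsilon+o(1))\sqrt\Lambda$.

Proposition 8 gives a point that satisfies Eqn. 2 and has the form

$$y=(1-t)\nu y^*+t(v+\nu y^*)+\sum_D(\nu t_Dp_D+v_D).$$

The first term contributes at least $cs_\mu$ to $\langle\xi^\mu,y\rangle$. The second term lies in $K$. To control the others, define

$$f_\mu^D=\Big(|\langle\xi^\mu,v_D\rangle|-\frac{D^{1.343}}N\Big)_++2t_D\,\mathbf 1_{\mu\le j_D}\big(-\langle\xi^\mu,p_D\rangle-D^{0.001}\big)_+.$$

We claim that

$$\frac{cD^{2.026}}N\mathbf 1_{\mu\le j_D}+\langle\xi^\mu,\nu t_Dp_D+v_D\rangle\ge-f_\mu^D.$$

For $\mu>j_D$, this follows from Proposition 6(ii) and $\nu t_Dn_D/N\ge D^{1.343}/N$. For $\mu\le j_D$, it follows from $cD^{2.026}\ge2D^{2.025}+D^{1.343}$.

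By Propositions 6(i) and 8, $\langle\xi^\mu,v_D\rangle$ is sub-Gaussian with scale $CD^{1.34}\sqrt{\log D}/N$. Together with Proposition 6(iii), this gives $\mathbb E\|f^D\|\le C/(D\sqrt N)$. Put $f=\sum_Df^D$. By the definition of $s_\mu$ and Markov's inequality, w.h.p.

$$Ay\ge\frac{c\omega^2}N\mathbf 1-f,\qquad\|f\|\le N^{-1/2}. \tag{6}$$

#### A.3.2 A small net

All possible values of $y$ lie within $C/N$ of a finite set $\mathcal Y$ that does not depend on $U$. To construct it, take every vertex $v$ and a grid of mesh $1/N$ for $t$. For each $D$, take a $1/(ND)$-net of the ball of radius $C\sigma_D$ in $F_D$. Then

$$\log|\mathcal Y|\le N^{0.99}+C\log N+C\sum_Dn_D\log D=o(N).$$

Every point of $\mathcal Y$ is within $o(1)$ of the vector $\hat Y$ of Proposition 3.

For $y'\in\mathcal Y$, let $w(y')$ be $a^*$ arranged in the order of $Uy'$. Take $y'$ within $C/N$ of $y$. The point of $\mathcal C$ nearest to $\sqrt NUy'$ is $(1+o(1))w(y')$, at distance at most $C\omega/\sqrt N$. By Eqn. 6 and $\|A\|\le C\sqrt N$,

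$$AU^\top w(y')\ge\frac{c\omega^2}{\sqrt N}\mathbf 1-f',\qquad\|f'\|\le C\omega. \tag{7}$$

#### A.3.3 Fractional swaps

Let $L=\lfloor\omega^{3/2}\rfloor$. Fix at least $N/5$ disjoint pairs of ranks $(i,i+L)$ in $[N/4,3N/4]$. For these pairs, $a_{i+L}^*-a_i^*$ lies between $cL/N$ and $CL/N$.

For each $y'\in\mathcal Y$, let $d_p$ be the change in $w(y')$ caused by swapping the two weights of pair $p$. Let $M$ be the matrix with columns $AU^\top d_p$, and define

$$\psi(\lambda)=\sum_p\big((M^\top\lambda)_p\big)_+=\sum_p\langle d_p,UA^\top\lambda\rangle_+.$$

The $d_p$ have disjoint supports. So $x\mapsto\sum_p\langle d_p,x\rangle_+$ is $CL/\sqrt N$-Lipschitz, and $\psi$ is $CL$-Lipschitz. We claim that w.h.p.

$$\psi(\lambda)\ge cL\|\lambda\|\qquad\text{for all }y'\in\mathcal Y\text{ and all sparse }\lambda. \tag{8}$$

Fix $y'$ and a sparse unit vector $\lambda$. The fourth-moment bound of Proposition 3 gives

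$$|\langle A^\top\lambda,y'\rangle|\le C\beta^{1/4}\sqrt N+\|A\|\,\|y'-\hat Y\|=o(\sqrt N).$$

Condition on $Uy'$, which determines the $d_p$. Then $UA^\top\lambda$ is the sum of a fixed vector of length $o(\sqrt N)$ and a uniformly directed vector in $(Uy')^\perp$ of length at least $\sqrt N/4$. The function $\sum_p\langle d_p,x\rangle_+$ is positively homogeneous, and its mean at a standard Gaussian vector is at least $cL$. By (F1), $\psi(\lambda)\ge cL$ except with probability $e^{-cN}$.

The sparse unit vectors have a net of any small constant mesh with $e^{o(N)}$ points. A union bound over this net and over $\mathcal Y$ proves Eqn. 8.

Now return to the point $y'$ in Eqn. 7. Split any $\lambda\ge0$ as $\lambda'+\lambda''$, where $\lambda'$ contains its $\lfloor\beta N\rfloor$ largest entries. Then $\|\lambda''\|\le\|\lambda\|_1/\sqrt{\beta N}$. Since $\omega=o(L)$,

$$\psi(\lambda)-\langle\lambda,f'\rangle\ge(cL-C\omega)\|\lambda'\|-CL\|\lambda''\|\ge-\frac{C\omega^{7/4}}{\sqrt N}\|\lambda\|_1.$$

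The value $\psi(\lambda)$ is the maximum of $\langle\lambda,M\theta\rangle$ over vectors $\theta$ with entries in $[0,1]$. By the minimax theorem, one such $\theta$ satisfies

$$M\theta-f'\ge-\frac{C\omega^{7/4}}{\sqrt N}\mathbf 1. \tag{9}$$

#### A.3.4 Integral swaps

Unconditionally, the vectors $U\xi^\mu$ are standard Gaussian. By a union bound, w.h.p. the following holds for all $\mu\le3N$ and all $r\ge1$: any $r$ coordinates of $U\xi^\mu$ have squared norm at most $Cr\log(eN/r)$. So the restriction of a row of $M$ to any $r$ columns has norm at most $(CL/N)\sqrt{r\log(eN/r)}$.

Suppose that $\theta$ has $r$ fractional entries. Apply (F5) to them with $c_\mu=C\sqrt{\log(eN/r)}$. At least half become integral, and each entry of $M\theta$ changes by at most

$$\frac{CL}N\sqrt r\,\log\frac{eN}r\le\frac{CL}{\sqrt N}\Big(\frac rN\Big)^{1/4}.$$

Iterating gives a vector $\theta^*$ with entries in $\{0,1\}$ and $\|M(\theta^*-\theta)\|_\infty\le CL/\sqrt N$.

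The pairs are disjoint, so $w=w(y')+\sum_p\theta_p^*d_p$ is a permutation of $a^*$. By Eqns. 7 and 9,

$$AU^\top w\ \ge\ \frac{c\omega^2-C\omega^{7/4}-C\omega^{3/2}}{\sqrt N}\,\mathbf 1\ >\ 0.$$

Thus w.h.p. a permutation of $a^*$ stores the first $P_c-k$ rotated patterns, which proves Theorem 1(b). ∎
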